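\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\poi}{Poisson}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\setlist[enumerate]{label=(\roman*)}

\title[Phase transitions of games on multi-type trees]{Phase transitions of combinatorial games on multi-type Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

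\begin{abstract}
We determine exactly when the normal and mis\`ere games have draws, and when Escaper can win the escape game, on the bi-type Galton-Watson tree with $\poi(\lambda)$ offspring, where one player uses the monochromatic edges and the other the remaining edges. In all three games, for suitable fixed colour probabilities, this phase appears, disappears and appears again as $\lambda$ increases. For the normal game we prove that there are at most three transition points and that there are no draws for $\lambda\le 2e$. Both bounds are optimal. For Poisson or multinomial offspring with any number of colours, we give a spectral condition that excludes draws, with the best possible constant for the normal and mis\`ere games. We also extend Podder's zero-one law from bi-type binary trees to all bi-type trees with at most two children per vertex on average.
\end{abstract}

\maketitle

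\section{Introduction}\label{sec:intro}

Podder \cite{podder} introduced versions of the \emph{normal}, \emph{mis\`ere} and \emph{escape} games on multi-type Galton-Watson (GW) trees, in which the colours at the two ends of an edge decide which player may use it. She expressed the probabilities of the outcomes as extreme fixed points of multivariable maps. This paper is about deciding when these fixed points differ, that is, when optimal play can go on forever.

Our principal results, Theorems~\ref{thm:exact} and \ref{thm:lambda}, concern the bi-type Poisson tree. They replace the sufficient conditions of \cite[Theorem 1.5]{podder} by necessary and sufficient ones, and show that a single critical value of the mean offspring need not exist.

\subsection{The games when played on a simple GW tree}\label{subsec:simple}
Two players, who see the whole tree, alternately move a token from a vertex to one of its children. A player who has no move loses the normal game and wins the mis\`ere game. If neither player can force a win, the game is a draw. In the escape game, Stopper wins as soon as either player has no move, and Escaper wins if this never happens.

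Holroyd and Martin \cite{hm} analysed these games on single-type trees. For $\poi(\lambda)$ offspring each game has one critical point: $e$ for the normal game, $2.10\ldots$ for the mis\`ere game and $3.319\ldots$ for the escape game. The first two transitions are continuous, and the first is the $e$-phenomenon of Karp and Sipser \cite{ks}. Exact single-type thresholds for games with traps and targets are given in \cite{kprs}. Games with longer moves and with edge weights are studied in \cite{bp} and \cite{kprs2}.

\subsection{Earlier work on multi-type trees}
Two examples are treated in \cite{podder}. On bi-type binary trees the draw probabilities vanish unless every vertex has one child of each colour \cite[Theorem 1.4]{podder}. On bi-type Poisson trees they tend to $1$ as $\lambda\to\infty$, and they vanish under certain explicit conditions \cite[Theorem 1.5]{podder}. These conditions cover all $\lambda\le2$. When the two colours are equally likely they cover no $\lambda\ge2.75$, whereas the threshold for the normal game is then $2e=5.43\ldots$.

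The recursion for the normal game also governs leaf removal in random graphs. For the stochastic block model, Brandenberger, Chin, Sheffield and Shyamal \cite{bcss} treat the case in which all row sums of the mean matrix are equal, and prove subcriticality when every row sum is less than $e$. Liu, Cs\'oka, Zhou and P\'osfai \cite{lczp} found that two-step recursions with unequal degree distributions have discontinuous transitions. The colour-symmetric case $p_b=q_r$ of Theorem~\ref{thm:lambda} reduces to such a recursion, and we include it only for completeness. In general the bi-type game has period four.

\subsection{Novelty of the results, and origins of the methods}
As far as we know, the exact phase diagram of the bi-type Poisson games, its re-entrant behaviour and the sharp bound on the number of transitions are new. Related phenomena occur elsewhere. The draw probability is not monotone under stochastic domination of the offspring law \cite{hm}, and the hard-core model has several critical points on specially constructed trees \cite{bhw}. Theorem~\ref{thm:spectral} replaces the row-sum condition of \cite{bcss} for uniqueness of the fixed point by a condition on the spectral radius.

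Several of our tools are borrowed. The use of the Schwarzian derivative to control fixed points goes back to Singer \cite{singer}. The first part of Theorem~\ref{thm:general} uses a standard degree argument, as in \cite{kellogg}, and the second part is a multi-type relative of the pivot tree criterion of Johnson, Podder and Skerman \cite{jps}. The proof of Theorem~\ref{thm:spectral} combines a change of variable with a suitably chosen $\ell^r$ norm, an idea used for spin systems by Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin \cite{sssy}. The main new argument is the count of transition points in \S\ref{subsec:folds} and \S\ref{subsec:count}.

\subsection{Main definitions and examples}
\begin{defn}
Let $[m]=\{1,\dots,m\}$ be the set of colours. In a \emph{multi-type GW tree}, each vertex $v$ has $X_{v,k}$ children of colour $k$, where the vector $(X_{v,k}:k\in[m])$ is drawn independently from a law that depends only on the colour $\sigma(v)$. We put $m_{j,k}=\E[X_{v,k}\mid\sigma(v)=j]$. \emph{These means are assumed finite throughout.}
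\end{defn}

\begin{defn}[\cite{podder}]
Fix non-empty proper subsets $S_j\subset[m]$ for $j\in[m]$. Player P1 may move from $u$ to a child $v$ if $\sigma(v)\in S_{\sigma(u)}$, and player P2 may do so if $\sigma(v)\notin S_{\sigma(u)}$. In the escape game P1 is Stopper and P2 is Escaper. Outcomes are as in \S\ref{subsec:simple}.
\end{defn}

By a \emph{bi-type tree} we mean one with colours $b$ (blue) and $r$ (red), and with $S_b=\{b\}$ and $S_r=\{r\}$. In the \emph{bi-type Poisson tree} every vertex has $\poi(\lambda)$ children, coloured independently. A child of a blue vertex is blue with probability $p_b$ and red with probability $p_r=1-p_b$. A child of a red vertex is red with probability $q_r$ and blue with probability $q_b=1-q_r$. We always take $p_b,q_r\in(0,1)$.

\subsection{Notation}\label{subsec:notation}
To treat the three games together, \emph{we call a win for Escaper a draw}. A \emph{state} $s=(i,j)\in\Sigma=\{1,2\}\times[m]$ records that P$i$ is to move from a vertex of colour $j$. Let $D_s$ be the probability of a draw when the game starts at the root in state $s$. A game \emph{has draws} if $D_s>0$ for some $s$.

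Write $(1,j)\to(2,k)$ if $k\in S_j$, and $(2,j)\to(1,k)$ if $k\notin S_j$. For $s=(i,j)$ and $z\in[0,1]^\Sigma$, let
\[
G_s(z)=\E\Big[\prod_{t=(3-i,k):\,s\to t}z_t^{X_{v,k}}\,\Big|\,\sigma(v)=j\Big].
\]
The \emph{move matrix} $M$ has entries $M_{st}=\partial_tG_s(\one)$. Thus $M_{st}=m_{j,k}$ if $s=(i,j)\to t=(3-i,k)$, and $M_{st}=0$ otherwise. Let $\varepsilon_s=1$ if a player who is stuck in state $s$ wins, and let $\varepsilon_s=0$ otherwise. So $\varepsilon\equiv0$ in the normal game, $\varepsilon\equiv1$ in the mis\`ere game, and $\varepsilon$ is the indicator of Stopper's states in the escape game. Put
\[
\kappa_s=\varepsilon_sG_s(\zero),\qquad \Psi_s(x)=G_s(\one-x)-\kappa_s,\qquad J_{st}(x)=(\partial_tG_s)(\one-x).
\]
Then $\Psi$ is a $C^1$ map of $[0,1]^\Sigma$ into itself, with derivative $-J$. We write $\FP(\Psi)$ for its set of fixed points, and $\rho$ for the spectral radius of a matrix.

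The only result we use from \cite{podder} is its Theorem 1.3. After the substitution $x\mapsto\one-x$, the maps in that theorem are the two blocks of $\Psi\circ\Psi$. The theorem says that, in the normal and mis\`ere games, the player moving from state $s$ loses with probability $\min_{x\in\FP(\Psi)}x_s$ and wins with probability $1-\max_{x\in\FP(\Psi)}x_s$. In the escape game the first formula holds at Escaper's states and the second at Stopper's. In that game the vector equal to $0$ at Stopper's states and to $1$ at Escaper's is also a fixed point. Hence, in all three games,
\begin{equation}\label{eq:D}
D_s=\max_{x\in\FP(\Psi)}x_s-\min_{x\in\FP(\Psi)}x_s .
\end{equation}
In particular, a game has draws if and only if $\Psi$ has more than one fixed point.

On a bi-type tree the play cycles through the states $(1,b),(2,b),(1,r),(2,r)$, which we number $1,2,3,4$ modulo $4$. For the bi-type Poisson tree, put
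\begin{equation}\label{eq:F}
\begin{gathered}
(a_1,a_2,a_3,a_4)=\lambda(p_b,p_r,q_r,q_b),\\
f_i(u)=e^{-a_iu}-\varepsilon_ie^{-a_i},\qquad F=f_1\circ f_2\circ f_3\circ f_4 .
\end{gathered}
\end{equation}
Then $\Psi_i(x)=f_i(x_{i+1})$, and $x\mapsto x_1$ is a bijection from $\FP(\Psi)$ to the set of fixed points of $F$ in $[0,1]$.

\subsection{Main results and organization of the paper}
We begin with a local criterion that applies to all offspring laws with finite means.

\begin{theorem}\label{thm:general}
For each of the three games, let $\rho^*=\max\{\rho(J(x)):x\in\FP(\Psi)\}$.
\begin{enumerate}
\item If $\rho^*<1$, the game has no draws.
\item If $\rho^*>1$, the game has draws.
\end{enumerate}
\end{theorem}

The next theorem contains \cite[Theorem 1.4]{podder}, and shows that the zero-one law there depends only on the means.

\begin{theorem}\label{thm:zeroone}
Consider a bi-type tree with $m_{b,b}m_{b,r}m_{r,r}m_{r,b}\le1$. This holds, in particular, if vertices of each colour have at most $2$ children on average. In each of the three games, all $D_s$ equal $1$ if every vertex almost surely has exactly one blue and one red child, and all $D_s$ equal $0$ otherwise. For each game, the bound $2$ cannot be increased.
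\end{theorem}

We now come to the principal results. The first decides every parameter value of the bi-type Poisson tree, including the critical ones.

\begin{theorem}\label{thm:exact}
On the bi-type Poisson tree, with the notation \eqref{eq:F}, the following hold.
\begin{enumerate}
\item In each game, $F$ has at most three fixed points in $[0,1]$, and $I=\{u\in[0,1]:F'(u)>1\}$ is an interval. The game has draws if and only if $I$ is non-empty and its endpoints $c_-<c_+$ satisfy $F(c_-)\le c_-$ and $F(c_+)\ge c_+$. In that case all four $D_s$ are positive.
\item The normal game has draws if and only if
\begin{equation}\label{eq:param}
\lambda(p_b,p_r,q_r,q_b)=\big(y_1e^{y_2},\,y_2e^{y_3},\,y_3e^{y_4},\,y_4e^{y_1}\big)
\end{equation}
for some $y\in(0,\infty)^4$ such that either $y_1y_2y_3y_4>1$, or $y_1y_2y_3y_4=1$ and
\begin{equation}\label{eq:nondeg}
1+y_2y_3\ne y_3(1+y_1y_2).
\end{equation}
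\item Suppose that $(1-a_3)+a_2a_3e^{-a_3}(1-a_1)\ge0$. Then Escaper wins with positive probability if and only if $a_1a_2a_3a_4>e^{a_1+a_3}$.
\end{enumerate}
\end{theorem}

The sufficiency in (iii) is a case of \cite[Theorem 1.9]{podder}. What we add there is the necessity.

For fixed $p_b$ and $q_r$, let $\Lambda_N$, $\Lambda_M$ and $\Lambda_E$ be the sets of $\lambda>0$ for which the normal, mis\`ere and escape games have draws. We call their boundary points \emph{transition points}.

\begin{theorem}\label{thm:lambda}
On the bi-type Poisson tree, each of $\Lambda_N,\Lambda_M,\Lambda_E$ is disjoint from $(0,2]$ and contains all large $\lambda$. Moreover, the following hold.
\begin{enumerate}
\item For all $p_b$ and $q_r$, the normal game has at most three transition points.
\item If $p_b+q_r\ge1$ or $p_b=q_r$, the normal game has exactly one transition point $\lambda_c$. If $p_b=q_r=1/2$, then $\Lambda_N=(2e,\infty)$. In the remaining cases $\Lambda_N=[\lambda_c,\infty)$, so the draw probabilities jump at $\lambda_c$. For $p_b=q_r=p$,
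\[
\lambda_c=\exp(\theta+e^{-\theta})+\exp(-\theta+e^{\theta}),\quad\text{where}\quad 2\theta-2\sinh\theta=\log\frac{p}{1-p}.
\]
\item Each of the three games has at least three transition points for a non-empty open set of pairs $(p_b,q_r)$. For example, with $p_b=10^{-3}$,
\[
\begin{array}{lll}
q_b=0.015: & 300\in\Lambda_N, & 1000\notin\Lambda_N;\\
q_b=2\cdot10^{-5}: & 700\in\Lambda_M, & 2000\notin\Lambda_M;\\
q_r=10^{-9}: & 4000\in\Lambda_E, & 12000\notin\Lambda_E.
\end{array}
\]
\item The union of the sets $\Lambda_N$ over all $p_b,q_r$ is $(2e,\infty)$. The union of the sets $\Lambda_E$ is $(\lambda_E,\infty)$, where $\lambda_E=\min_{a>0}(a+e^a/a)=3.572\ldots$.
\end{enumerate}
\end{theorem}

We have not bounded the number of transition points in the mis\`ere and escape games, nor found the analogue of (iv) for the mis\`ere game.

\begin{remark}
Condition (1.12) of \cite{podder} is proved there to exclude draws in the normal game, and is stated for the other two games as well. For the escape game it is not sufficient. It holds whenever $a_1a_2a_3a_4\le\exp(a_2e^{-a_3})$, and so it holds for $\lambda=21$ and $p_b=q_r=1/21$, where $a=(1,20,1,20)$. Since $400>e^2$, Escaper wins with positive probability by Theorem~\ref{thm:exact}(iii).
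\end{remark}

Our last theorem allows any number of colours and any sets $S_j$. For an integer $d\ge2$, the offspring is \emph{multinomial of order $d$} if a vertex of colour $j$ has $d$ independent slots, each of which holds a child of colour $k$ with probability $m_{j,k}/d$ and is empty with the remaining probability. Order $d=\infty$ means that the $X_{v,k}$ are independent $\poi(m_{j,k})$ variables. Put
\[
\mu_d=\Big(1+\frac1d\Big)^{d-1},\qquad w_s=\Big(1+\frac{(M\kappa)_s}{d}\Big)^{d-1},
\]
with $\mu_\infty=e$ and $w_s=e^{(M\kappa)_s}$ when $d=\infty$. In the normal game $w_s=1$ for all $s$.

\begin{theorem}\label{thm:spectral}
Let the offspring be multinomial of order $d\in\{2,3,\dots,\infty\}$.
\begin{enumerate}
\item Each of the three games has no draws if $\rho(\diag(w)M)\le\mu_d$. In particular, the normal game with Poisson offspring has no draws if $\rho(M)\le e$.
\item For the normal and mis\`ere games, this condition is also necessary when the row sums of $M$ are all equal, and for no $d$ can $\mu_d$ be increased.
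\item Let $d=\infty$. For a non-negative matrix $T$ put $\mathcal M(T)_{st}=T_{st}\exp(\sum_uT_{tu})$. The normal game has draws if $M=\mathcal M(T)$ for some $T$ with $\rho(T)>1$, and only if $M=\mathcal M(T)$ for some $T$ with $\rho(T)\ge1$. These two conditions agree outside a Lebesgue-null set of mean matrices $(m_{j,k})$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:general} is proved in \S\ref{sec:general}, and Theorems~\ref{thm:zeroone} and \ref{thm:exact} in \S\ref{sec:examples}. The proofs of Theorems~\ref{thm:lambda} and \ref{thm:spectral} occupy \S\ref{sec:lambda} and \S\ref{sec:spectral}.

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

\subsection{Proof of part (i)}
Let $\pi:\mathbb R^\Sigma\to[0,1]^\Sigma$ truncate each coordinate to $[0,1]$. The continuous map $\Psi\circ\pi$ takes values in the cube and has the same fixed points as $\Psi$. The Brouwer degree of $\mathrm{id}-\Psi\circ\pi$ on a large ball is therefore $1$.

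Let $x\in\FP(\Psi)$ and $J=J(x)$. As $\rho(J)<1$, the vector $v=\sum_{n\ge0}J^n\one$ is finite and positive, and $Jv=v-\one$. So $J$ has norm less than $1$ with respect to $\|z\|=\max_s|z_s|/v_s$. Since $\pi$ does not increase distances in this norm, there is $c<1$ such that $\|\Psi(\pi(z))-x\|\le c\|z-x\|$ for all $z$ near $x$. Thus $x$ is an isolated fixed point, and the linear homotopy from $\Psi\circ\pi$ to the constant map $x$ shows that its local degree is $1$. The local degrees add up to $1$, so there is exactly one fixed point. \qed

\subsection{Proof of part (ii)}
Take $x\in\FP(\Psi)$ such that $J=J(x)$ has spectral radius $\rho>1$. By Perron--Frobenius theory, there are a set $\Sigma'\subset\Sigma$ on which $J$ is irreducible and a vector $v$, positive on $\Sigma'$ and zero elsewhere, such that $(Jv)_s=\rho v_s$ for $s\in\Sigma'$.

Suppose that $J_{st}>0$. If $x_s=0$, then $G_s(\one-x)\le G_s(\zero)$, so every non-constant monomial of $G_s$ vanishes at $\one-x$. Hence $(1-x_t)J_{st}=0$, and $x_t=1$. If $x_s=1$, then $G_s(\one-x)=1$, which forces $x_t=0$. By irreducibility, either $0<x_s<1$ throughout $\Sigma'$, or on $\Sigma'$ the vector $x$ equals $0$ at the states of one player and $1$ at those of the other.

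In both cases we can choose signs $\tau_s$, equal to $+1$ at the states of one player and to $-1$ at those of the other, so that $x'_s=x_s+\delta\tau_sv_s$ defines a point of the cube for small $\delta>0$. Write $z\sqsubseteq z'$ if $\tau_s(z'_s-z_s)\ge0$ for all $s$. Each $\Psi_s$ is a non-increasing function of the opponent's coordinates alone, so $\Psi$ preserves this order. For $s\in\Sigma'$ and small $\delta$,
\[
\tau_s\big(\Psi_s(x')-x'_s\big)=\delta(\rho-1)v_s+o(\delta)>0 .
\]
For $s\notin\Sigma'$ the left side equals $\tau_s(\Psi_s(x')-\Psi_s(x))\ge0$. Thus $x\sqsubseteq x'\sqsubseteq\Psi(x')$. The iterates of $x'$ increase in this order to a fixed point different from $x$. \qed

\section{Proofs of Theorems~\ref{thm:zeroone} and \ref{thm:exact}}\label{sec:examples}

\subsection{Proof of Theorem~\ref{thm:zeroone}}
Let $g_i$ be the generating function of the number of moves available in state $i$. Starting from state $i$, the numbers of legal plays of lengths $0,4,8,\dots$ form a single-type GW process. Its generating function is $g=g_i\circ g_{i+1}\circ g_{i+2}\circ g_{i+3}$, and its mean is $m_{b,b}m_{b,r}m_{r,r}m_{r,b}\le1$. Unless $g$ is the identity, this process dies out almost surely \cite[Chapter I]{an}, and then $D_i=0$.

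Suppose that $g$ is the identity. A generating function is positive on $(0,1]$, so $g(0)=0$ forces $g_k(0)=0$ for every $k$. Each of the four numbers of moves is thus at least $1$. The product of their means is $1$, so each equals $1$ almost surely. Every vertex then has one child of each colour, every move is forced, and all $D_s$ equal $1$.

If both total means are at most $2$, then $m_{b,b}m_{b,r}\le1$ and $m_{r,r}m_{r,b}\le1$ by the AM--GM inequality. To see that $2$ is optimal, fix $\delta\in(0,1)$ and consider the following laws.
\begin{itemize}
\item For the normal and escape games, every vertex has one child of its own colour. It has two children of the other colour with probability $(1+\delta)/2$, and none otherwise.
\item For the mis\`ere game, every vertex has one child of its own colour with probability $1-\delta/3$, and none otherwise. Independently, it has two children of the other colour with probability $\delta$, and one otherwise.
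\end{itemize}
The total means are at most $2+\delta$. In each case P1 never has a choice, and every play that ends is won by P1. So $D_1$ is the survival probability of the process above. That process is supercritical and has $g(0)>0$, whence $0<D_1<1$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{lemma}\label{lem:convex}
In each game, $F'>0$ and $\psi=(F')^{-1/2}$ is strictly convex on $\mathbb R$.
\end{lemma}
\begin{proof}
Each $f_i'$ is negative, so $F'>0$. The Schwarzian derivative $\mathcal Sf=f'''/f'-\frac32(f''/f')^2$ satisfies $\mathcal S(f\circ g)=((\mathcal Sf)\circ g)(g')^2+\mathcal Sg$. Since $\mathcal Sf_i=-a_i^2/2$, we get $\mathcal SF<0$. Finally, $\psi''=-\frac12\psi\,\mathcal SF>0$.
\end{proof}

\emph{Part (i).} By Lemma~\ref{lem:convex}, $I$ is an interval and $F'=1$ at no more than two points. Let $H(u)=F(u)-u$, so that $H(0)\ge0\ge H(1)$. If $I$ is empty, then $H$ is strictly decreasing and has one zero.

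Otherwise $H$ strictly decreases on $[0,c_-]$, strictly increases on $[c_-,c_+]$ and strictly decreases on $[c_+,1]$, where the outer intervals may be single points. So $H$ has at most three zeros. If $H(c_-)\le0\le H(c_+)$, each outer interval contains a zero. If $H(c_-)>0$, the only zero lies in $[c_+,1]$, and if $H(c_+)<0$, the only zero lies in $[0,c_-]$. This proves the criterion. The $f_i$ are injective, so two distinct fixed points of $\Psi$ differ in every coordinate. The last assertion now follows from \eqref{eq:D}.

\emph{Part (ii).} In the normal game the fixed points of $F$ lie in $(0,1)$. By part (i), there are draws if and only if $I$ is non-empty and some fixed point $u$ lies in $[c_-,c_+]$, the closure of $I$. A point $u\in(0,1)$ lies in this closure if and only if either $\psi(u)<1$, or $\psi(u)=1$ and $\psi'(u)\ne0$. Indeed, $\psi(u)=1$ and $\psi'(u)=0$ would imply $\psi\ge1$ everywhere. So there are draws if and only if some fixed point has $F'>1$, or has $F'=1$ and $F''\ne0$.

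For $u\in(0,1)$ put $y_4=a_4u$, and $y_i=a_ie^{-y_{i+1}}$ for $i=3,2,1$. Then
\[
F(u)=e^{-y_1},\qquad F'(u)=\prod_{i=1}^4a_ie^{-y_i},\qquad \frac{F''(u)}{F'(u)}=-a_4\big(1-y_3+y_2y_3-y_1y_2y_3\big).
\]
The point $u$ is fixed if and only if $y_4=a_4e^{-y_1}$. So the fixed points correspond bijectively to the positive solutions of \eqref{eq:param}, and at such a point $F'(u)=y_1y_2y_3y_4$. Condition \eqref{eq:nondeg} says that $F''(u)\ne0$.

\emph{Part (iii).} In the escape game $F=\varphi_{a_1,a_2}\circ\varphi_{a_3,a_4}$, where
\begin{equation}\label{eq:phi}
\varphi_{a,c}(u)=\exp(-ae^{-cu})-e^{-a},\qquad \varphi_{a,c}'(u)=cze^{-z}\ \text{ with } z=ae^{-cu}.
\end{equation}
Hence $F(0)=0$, $F(1)<1$, and
\[
F'(0)=a_1a_2a_3a_4e^{-a_1-a_3},\qquad \frac{F''(0)}{F'(0)}=-a_4\big[(1-a_3)+a_2a_3e^{-a_3}(1-a_1)\big].
\]
If $F'(0)>1$, there is a positive fixed point, whether or not the hypothesis of (iii) holds. Under that hypothesis $\psi'(0)\ge0$, so $\psi$ is strictly increasing on $[0,1]$ and $F$ is strictly concave there. If $F'(0)\le1$, it follows that $0$ is the only fixed point. \qed

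\section{Proof of Theorem~\ref{thm:lambda}}\label{sec:lambda}

Theorem~\ref{thm:zeroone} excludes draws for $\lambda\le2$. For large $\lambda$, each $f_i$ maps $[1/2,1]$ into $[0,\lambda^{-2}]$, because $f_i(u)\le e^{-a_i/2}$ there. It also maps $[0,\lambda^{-2}]$ into $[1/2,1]$, because $f_i(u)\ge1-\lambda^{-1}-e^{-a_i}$ there. So $F$ has a fixed point in each of these intervals, and all three games have draws. We prove part (iv) first, then parts (i) and (ii), and finally part (iii).

\subsection{Proof of part (iv)}\label{subsec:iv}
Suppose that the normal game has draws, and take $y$ as in Theorem~\ref{thm:exact}(ii). Since $e^z\ge ez$, with equality only at $z=1$,
\[
\frac{\lambda^4}{16}\ge a_1a_2a_3a_4=\prod_{i=1}^4y_ie^{y_i}\ge e^4(y_1y_2y_3y_4)^2\ge e^4 .
\]
Equality throughout would force $y=(1,1,1,1)$, which violates \eqref{eq:nondeg}. Thus $\lambda>2e$. Conversely, if $p_b=q_r=1/2$ and $\lambda>2e$, then \eqref{eq:param} has a solution with $y_1=y_2=y_3=y_4>1$. So $\Lambda_N=(2e,\infty)$ in this case.

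For the escape game, let $a,c>0$ with $a+c\le\lambda_E$, let $u>0$, and use \eqref{eq:phi}. If $a\le1$, then $\varphi_{a,c}'(u)<cae^{-a}\le1$, because $c\le\lambda_E-a\le e^a/a$. If $a>1$, then $\varphi_{a,c}'(u)\le c/e<1$, because $\lambda_E\le1+e$. Hence, for $\lambda\le\lambda_E$, we have $F(u)<u$ for all $u>0$, and there are no draws. For $\lambda>\lambda_E$, let $a$ attain the minimum defining $\lambda_E$, and take $p_b=q_r=a/\lambda$. Then $F'(0)=(a(\lambda-a)e^{-a})^2>1$, so $\lambda\in\Lambda_E$. \qed

\subsection{Reduction to one equation}\label{subsec:folds}
In this subsection and the next we consider the normal game. Write $p=p_b$ and $q=q_r$. By exchanging the colours we may assume that $p\ge q$.

Call $(\lambda,y)$ a \emph{fold} if \eqref{eq:param} holds and $y_1y_2y_3y_4=1$. Every transition point comes from a fold. Indeed, if there is no fold at $\lambda$, then all zeros of $F(u)-u$ in $[0,1]$ are simple and interior, so their number is constant near $\lambda$.

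A positive vector with product $1$ can be written uniquely as
\[
y=\big(e^{\theta+\xi},\,e^{-\theta+\eta},\,e^{\theta-\xi},\,e^{-\theta-\eta}\big),\qquad \theta,\xi,\eta\in\mathbb R .
\]
The ratios $a_1/a_3$, $a_4/a_2$ and $a_1a_3/(a_2a_4)$ determine the vector $a$ up to a scalar. Put
\[
A=\frac12\log\frac pq,\qquad B=\frac12\log\frac{1-q}{1-p},\qquad C_0=\frac12\log\frac{pq}{(1-p)(1-q)} .
\]
Taking logarithms of the three ratios, we see that the folds correspond bijectively to the solutions of
\begin{gather}
\xi+e^{-\theta}\sinh\eta=A,\qquad e^{\theta}\sinh\xi-\eta=B,\label{eq:AB}\\
2\theta+e^{-\theta}\cosh\eta-e^{\theta}\cosh\xi=C_0,\label{eq:C}
\end{gather}
with $\lambda=y_1e^{y_2}+y_2e^{y_3}$.

For fixed $\theta$, the map $\xi\mapsto\xi+e^{-\theta}\sinh(e^\theta\sinh\xi-B)$ is a bijection of $\mathbb R$ with positive derivative. So \eqref{eq:AB} defines smooth functions $\xi(\theta)$ and $\eta(\theta)$ on $\mathbb R$. Let $C(\theta)$ be the left side of \eqref{eq:C} along this curve. We must count the solutions of $C(\theta)=C_0$.

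We use the abbreviations
\begin{gather*}
U=\cosh\xi,\qquad V=\cosh\eta,\qquad Z=\sinh\xi\sinh\eta,\qquad \Delta=1+UV,\\
\alpha=\frac{\xi+\eta}2,\qquad \beta=\frac{\xi-\eta}2,\qquad N=\log\frac{\cosh\alpha}{\cosh\beta}.
\end{gather*}
The addition formulas give
\begin{equation}\label{eq:ident}
\begin{gathered}
\Delta=\cosh^2\alpha+\cosh^2\beta,\qquad Z=\cosh^2\alpha-\cosh^2\beta,\qquad U+V=2\cosh\alpha\cosh\beta,\\
U^2-V^2=\sinh2\alpha\,\sinh2\beta,\qquad e^{\pm N}=\frac{\Delta\pm Z}{U+V}.
\end{gathered}
\end{equation}
Primes now denote derivatives in $\theta$ along the curve \eqref{eq:AB}.

\begin{lemma}\label{lem:deriv}
We have
\begin{equation}\label{eq:Cprime}
C'=2-\frac{2\cosh\theta}{\cosh N}.
\end{equation}
Thus the critical points of $C$ are the zeros of $\theta+N$ and of $\theta-N$. At a zero of $\theta+N$ we have $(\theta+N)'\ge1$. At a zero of $\theta-N$ we have
\begin{equation}\label{eq:tangent}
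(\theta-N)'=\frac{2\,\big[\Delta^2-Z(U^2-V^2)\big]}{\Delta(U+V)^2}.
\end{equation}
Finally, \eqref{eq:nondeg} fails if and only if $\theta+N=0$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:AB} and solving the two linear equations, we get
\[
\xi'=\frac{e^{-\theta}\sinh\eta-V\sinh\xi}{\Delta},\qquad \eta'=\frac{e^{\theta}\sinh\xi+U\sinh\eta}{\Delta}.
\]
Therefore
\begin{align*}
C'&=2-e^{-\theta}V-e^\theta U+e^{-\theta}\eta'\sinh\eta-e^\theta\xi'\sinh\xi\\
&=2-e^{-\theta}V-e^\theta U+\frac{e^{-\theta}U(V^2-1)+e^\theta V(U^2-1)}{\Delta}
=2-\frac{2(U+V)\cosh\theta}{\Delta}.
\end{align*}
This is \eqref{eq:Cprime}, since $\cosh N=\Delta/(U+V)$.

Next, $\partial N/\partial\xi=\sinh\eta/(U+V)$ and $\partial N/\partial\eta=\sinh\xi/(U+V)$. So
\[
N'=\frac{e^{-\theta}(V^2-1)+e^{\theta}(U^2-1)+Z(U-V)}{\Delta(U+V)} .
\]
At a point where $\theta=\tau N$ with $\tau=\pm1$, the last identity in \eqref{eq:ident} turns this into
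\[
N'=\frac{U^2+V^2-2}{(U+V)^2}+(1+\tau)\frac{Z(U-V)}{\Delta(U+V)} .
\]
For $\tau=-1$ this is non-negative. For $\tau=1$ it gives \eqref{eq:tangent}, because $(U+V)^2-(U^2+V^2-2)=2\Delta$.

Finally, $1+y_2y_3=2e^{-\beta}\cosh\beta$ and $y_3(1+y_1y_2)=2e^{\theta-\beta}\cosh\alpha$. These are equal exactly when $\theta=-N$.
\end{proof}

\begin{lemma}\label{lem:limits}
Let $p>q$. Then $\xi>0$, $|N|<\xi$ and $|N|\le|\eta|$ for all $\theta$. Moreover, $C(\theta)\to\mp\infty$ as $\theta\to\pm\infty$.
\end{lemma}

\begin{proof}
Here $A,B>0$. If $\xi\le0$, the second equation in \eqref{eq:AB} gives $\eta<0$, and the first then gives $A<0$. So $\xi>0$.

The derivative of $\log\cosh$ has absolute value less than $1$. Hence
\[
|N|\le\big||\alpha|-|\beta|\big|=\min(\xi,|\eta|),
\]
with strict inequality unless $\eta=0$. This gives both bounds on $N$. By \eqref{eq:AB}, we have $\xi\le A$ when $\eta\ge0$, and $|\eta|<B$ when $\eta<0$. So $N$ is bounded, and \eqref{eq:Cprime} shows that $C'\to-\infty$ as $|\theta|\to\infty$.
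\end{proof}

\subsection{Proof of parts (i) and (ii)}\label{subsec:count}
\begin{lemma}\label{lem:one}
If $p>q$ and $p+q\ge1$, then $C(\theta)=C_0$ has exactly one solution, and $C'\ne0$ there.
\end{lemma}

\begin{proof}
Both $C_0+A-B=\log\frac p{1-q}$ and $C_0-A+B=\log\frac q{1-p}$ are non-negative, so $C_0\ge|A-B|$. From \eqref{eq:AB} and the definition of $C$,
\begin{align*}
C+A-B&=\big(\theta+\xi-e^{\theta+\xi}\big)+(\theta+\eta)+e^{\eta-\theta},\\
C-A+B&=\big(\theta-\xi-e^{\theta-\xi}\big)+(\theta-\eta)+e^{-\eta-\theta}.
\end{align*}
At a critical point of $C$ we have $|\theta|=|N|$, so $|\theta|<\xi$ and $|\theta|\le|\eta|$. Use the first line if $\eta\le0$, and the second if $\eta>0$. The three terms on its right side are, respectively, less than $-1$, at most $0$ and at most $1$. Thus every critical value of $C$ is less than $|A-B|$, and so less than $C_0$.

By Lemma~\ref{lem:limits} a solution exists, and we have just shown that it is not a critical point. If $\theta_1<\theta_2$ were two solutions, then $C$ would attain its maximum over $[\theta_1,\infty)$ at some point to the right of $\theta_1$. This would give a critical value of at least $C_0$, which is impossible.
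\end{proof}

\begin{lemma}\label{lem:three}
If $p>q$ and $p+q<1$, then $C$ has at most two critical points.
\end{lemma}

\begin{proof}
A smooth function on $\mathbb R$ whose derivative is positive at each of its zeros has at most one zero. By Lemma~\ref{lem:deriv}, this applies to $\theta+N$. We show that it also applies to $\theta-N$. Note that $A>B$, since $p(1-p)-q(1-q)=(p-q)(1-p-q)>0$.

Suppose that $\theta=N$ and that \eqref{eq:tangent} is not positive. By \eqref{eq:ident},
\[
Z\sinh2\alpha\,\sinh2\beta\ge\Delta^2\ge4\cosh^2\alpha\cosh^2\beta,
\]
and therefore
\begin{equation}\label{eq:bad}
Z\tanh\alpha\tanh\beta\ge1 .
\end{equation}
If $\beta\le0$, then $\eta\ge\xi>0$. So $Z$ and $\alpha$ are positive, which contradicts \eqref{eq:bad}. Hence $\tanh\beta$ and $Z\tanh\alpha$ are both positive.

Now substitute $e^{\pm\theta}=(\Delta\pm Z)/(U+V)$ in \eqref{eq:AB}. This gives
\begin{align*}
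B-A&=\frac{\Delta(\sinh\xi-\sinh\eta)+Z(\sinh\xi+\sinh\eta)}{U+V}-\xi-\eta\\
&=\Delta\tanh\beta+Z\tanh\alpha-2\alpha .
\end{align*}
By the AM--GM inequality and \eqref{eq:bad}, we get $B-A\ge2\sqrt\Delta-2\alpha>2\cosh\alpha-2\alpha>0$. This contradicts $A>B$.
\end{proof}

If $p=q$, then $A=B=0$. So $\xi=\eta=0$, and $C(\theta)=2\theta-2\sinh\theta$ is a decreasing bijection of $\mathbb R$. There is one fold, and its value of $\lambda$ is the one stated in part (ii). At this fold $C'\ne0$ unless $p=1/2$.

This case, Lemma~\ref{lem:one}, and Lemma~\ref{lem:three} with Rolle's theorem show that there are always at most three folds. This proves part (i).

Under the hypothesis of part (ii) there is exactly one fold, say at $\lambda_c$. Since $\Lambda_N$ contains all large $\lambda$ and no small $\lambda$, it equals $(\lambda_c,\infty)$ or $[\lambda_c,\infty)$. The case $p=q=1/2$ was settled in \S\ref{subsec:iv}. In all other cases $C'\ne0$ at the fold, so \eqref{eq:nondeg} holds by Lemma~\ref{lem:deriv}. Theorem~\ref{thm:exact}(ii) then gives $\lambda_c\in\Lambda_N$. \qed

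\subsection{Proof of part (iii)}
Given $u$, write $x_4=f_4(u)$, $x_3=f_3(x_4)$ and $x_2=f_2(x_3)$, so that $F(u)=f_1(x_2)$. We shall use the bounds
\begin{equation}\label{eq:elem}
a(1-u)e^{-a}\le e^{-au}-e^{-a}\le a(1-u),\qquad 0\le u\le1 .
\end{equation}

We first show that there are draws at the three smaller values of $\lambda$. For the normal game at $\lambda=300$ we have $a=(0.3,\,299.7,\,295.5,\,4.5)$. For the mis\`ere game at $\lambda=700$ we have $a=(0.7,\,699.3,\,699.986,\,0.014)$. In the following table each bound follows from the entry to its left.
\[
\begin{array}{l|c|l|l|l|l}
\text{game}&u&x_4&x_3&x_2&F(u)\\\hline
\text{normal}&0.8&>0.027&<0.0004&>0.88&<0.77\\
\text{normal}&0.95&<0.014&>0.015&<0.02&>0.99\\
\text{mis\`ere}&0.05&>0.013&<0.00012&>0.9&<0.04\\
\text{mis\`ere}&0.45&<0.0077&>0.0045&<0.05&>0.46
\end{array}
\]
In both games $F$ therefore has a fixed point below the smaller value of $u$ and another above the larger one. For the escape game at $\lambda=4000$ we have $F'(0)>250e^{-4.1}>1$, so there is a positive fixed point.

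At the three larger values of $\lambda$ we apply Theorem~\ref{thm:general}(i). For $x\in\FP(\Psi)$,
\[
R:=\rho(J(x))^4=a_1a_2a_3a_4\exp\Big(-\sum_{i=1}^4a_ix_{i+1}\Big),
\]
and it suffices to show that $R<1$ at every fixed point.
\begin{itemize}
\item \emph{Normal game, $\lambda=1000$.} Here $a=(1,\,999,\,985,\,15)$. We get successively $x_1\ge e^{-1}$, $x_4<0.0041$, $x_3>0.017$ and $a_2x_3>16.9$. So $R<1.5\cdot10^7e^{-16.9}<1$.
\item \emph{Mis\`ere game, $\lambda=2000$.} Here $a=(2,\,1998,\,1999.96,\,0.04)$. Starting from $x_1\le1-e^{-2}$ and using \eqref{eq:elem}, we get $x_4>0.0051$, $x_3<4\cdot10^{-5}$ and $x_2>0.92$. Continuing round the cycle, we get $x_1<0.16$, $x_4>0.03$ and $a_3x_4>59$. So $R<4\cdot10^5e^{-59}<1$.
\item \emph{Escape game, $\lambda=12000$.} Here $a_1=12$, $a_3=1.2\cdot10^{-5}$ and $a_2,a_4<12000$. By \eqref{eq:elem} we have $x_3\le a_3$, so $x_2\ge1-a_2a_3>0.85$. Hence $R<12^4e^{-10.2}<1$.
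\end{itemize}

The conditions we have verified are strict inequalities. By continuity, and by compactness of the cube in the case of $R<1$, they persist under small changes of $(\lambda,p_b,q_r)$. Recall that there are no draws for $\lambda\le2$ and that there are draws for large $\lambda$. Each game therefore has a transition point strictly below the first listed value of $\lambda$, one strictly between the two listed values, and one strictly above the second. The same holds for all nearby pairs $(p_b,q_r)$. \qed

\section{Proof of Theorem~\ref{thm:spectral}}\label{sec:spectral}

Let $h(y)=(1-y/d)^d$ on $[0,d]$, and let $r=2d/(d+1)$. For $d=\infty$, let $h(y)=e^{-y}$ on $[0,\infty)$ and $r=2$, and read all formulas as their limits. Then $G_s(\one-x)=h((Mx)_s)$. For $u,v\ge0$ define
\[
\Gamma(u,v)=\big|u^{1/r}-v^{1/r}\big|^r .
\]
This function is homogeneous of degree one. For non-negative vectors $z$ and $z'$, the triangle inequality in the $\ell^r$ space with weights $(M_{st})_t$ gives
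\begin{equation}\label{eq:mink}
\Gamma\big((Mz)_s,(Mz')_s\big)\le\sum_tM_{st}\,\Gamma(z_t,z'_t).
\end{equation}

\begin{lemma}\label{lem:contract}
For distinct $y,y'$ in the domain of $h$, we have $\mu_d\,\Gamma(h(y),h(y'))<\Gamma(y,y')$.
\end{lemma}

\begin{proof}
For $0<y<d$, the identity $d-r=d(r-1)$ gives
\[
\left|\frac{(h^{1/r})'}{(y^{1/r})'}\right|^r=|h'(y)|^r\Big(\frac y{h(y)}\Big)^{r-1}=y^{r-1}\Big(1-\frac yd\Big)^{d-r}=\big(yh(y)\big)^{r-1}.
\]
The function $yh(y)$ has its only maximum at $y=d/(d+1)$, with value $(d/(d+1))^{d+1}$. Since $r-1=(d-1)/(d+1)$, the displayed quantity is at most $1/\mu_d$, with equality at one point only. Take $r$th roots and integrate between $y$ and $y'$.
\end{proof}

\subsection{Proof of part (i)}
Let $c_s=1+(M\kappa)_s/d$. For $x\in\FP(\Psi)$, put $z=x+\kappa$ and $y_s=(Mz)_s/c_s$. Since $0\le(Mx)_s\le d$, we have $0\le y_s\le d$. The fixed point equation becomes
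\begin{equation}\label{eq:z}
z_s=h\big((Mz)_s-(M\kappa)_s\big)=c_sw_s\,h(y_s).
\end{equation}
Suppose that $x'$ is a second fixed point, with corresponding vectors $z'$ and $y'$. Then $\delta_s=\Gamma(z_s,z'_s)$ defines a non-zero, non-negative vector. Whenever $\delta_s>0$, homogeneity, Lemma~\ref{lem:contract} and \eqref{eq:mink} give
\[
\mu_d\,\delta_s<c_sw_s\,\Gamma(y_s,y'_s)=w_s\,\Gamma\big((Mz)_s,(Mz')_s\big)\le w_s(M\delta)_s .
\]
Hence $\diag(w)M\delta\ge\mu'\delta$ coordinatewise for some $\mu'>\mu_d$. Iterating this inequality shows that $\rho(\diag(w)M)\ge\mu'>\mu_d$, contrary to the hypothesis. \qed

\subsection{Proof of part (ii)}
Suppose that all rows of $M$ have sum $\mu$, and that the game is normal or mis\`ere. Then $\kappa_s$, $c_s$ and $w_s$ do not depend on $s$, and $\rho(\diag(w)M)=w\mu$. By the intermediate value theorem, $\Psi$ has a constant fixed point $x$. For this point, \eqref{eq:z} reads $y/h(y)=w\mu$, and every row of $J(x)$ has sum
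\[
\mu w\Big(1-\frac yd\Big)^{d-1}=\frac y{1-y/d}.
\]
The function $y/h(y)$ is increasing and equals $\mu_d$ at $y=d/(d+1)$. So $w\mu>\mu_d$ implies $y>d/(d+1)$, and hence $\rho(J(x))>1$. The game then has draws by Theorem~\ref{thm:general}(ii).

To see that $\mu_d$ is optimal for every $d$, take $m=2$, $S_1=S_2=\{2\}$, $m_{1,1}=m_{2,2}=0$ and $m_{1,2}=m_{2,1}=\mu\in(0,d)$. The only non-zero entries of $M$ join the states $(1,1)$ and $(2,2)$, and both equal $\mu$. The preceding computation applies to these two states, so there are draws whenever $w\mu>\mu_d$. Now $w\mu$ is continuous in $\mu$, tends to $0$ with $\mu$, and is at least $\mu$. Since $\mu_d<d$, it takes values above $\mu_d$ and arbitrarily close to it. \qed

\subsection{Proof of part (iii)}
Here the fixed point equation is $x_s=e^{-(Mx)_s}$. Given a solution, put $T=M\diag(x)$. Then $x_t=\exp(-\sum_uT_{tu})$, so $M=\mathcal M(T)$. Conversely, if $M=\mathcal M(T)$, this formula for $x$ defines a fixed point with $T=M\diag(x)$. The matrix $J(x)=\diag(x)M$ is similar to $T$, so both implications follow from Theorem~\ref{thm:general}.

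Each $m_{j,k}$ occupies exactly one position in $M$, and $T$ has the same zero entries as $M$. We may therefore regard $\mathcal M$ as a smooth map of $[0,\infty)^{m^2}$ into itself. The closed set $\{T:\rho(T)=1\}$ meets each ray from the origin at most once, so it is Lebesgue-null. Its image under $\mathcal M$ is null as well, and the two conditions agree outside that image. \qed

\end{document}
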